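\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Assumption}[Definition]{Assumption}
\newenvironment{remark}{\par\vspace*{2mm}\noindent\textbf{Remark.}}{\hfill$\diamond$\par\vspace*{2mm}}

\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\bG}{\mathbf G}
\newcommand{\be}{\mathbf e}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[1]{\langle #1\rangle}
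\newcommand{\minCont}{$(\mathcal P)$}
\newcommand{\minDiscr}{$(\mathcal P_h)$}
\DeclareMathOperator{\Div}{div}

\title[Optimal Control for Euler Flows using Particle Methods]{Optimal Control for Smooth Periodic Euler Flows using Particle Methods: a Sharp Overlap Condition for Kernels of Mat\'ern Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a tracking problem for the barotropic Euler equations on the torus in dimension $d\ge2$, discretised in space by classical smoothed particle hydrodynamics. The flow is smooth and free of vacuum, and the pressure is positive and increasing. The $N$ particles start on a cubic lattice, the kernel is of Mat\'ern type with Fourier decay of order $s>d+3$, and the number of neighbours grows at least like a power of the inverse smoothing length.
We prove that the discrete gradients converge for all smooth data if and only if the number of neighbours is at least of order $N^{2/s}(\log N)^{-2d/s}$. Under this condition the cost, the gradient, the Hessian and all non-degenerate optimal controls converge with second order in the smoothing length. If it is violated, then for finitely many actuators and a residual set of targets and curl-free forces, every admissible control is a limit of strict discrete local minimisers along a subsequence. This happens even for the quadratic pressure law, for which the discrete cost functionals still converge uniformly.
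\end{abstract}

\maketitle

\noindent{\bf Subject (MSC).} 49M25, 65K10, 65M12, 76M28

\section{Introduction}

Particle methods follow a fluid without a mesh, and so they are attractive as forward solvers in flow optimisation. An optimisation algorithm needs more than an accurate state, however. It works with the derivative of the discrete cost functional and it stops at a discrete local minimiser. It is therefore necessary to know when these two objects approximate their continuous counterparts.

\begin{Definition}
Let $x_1,\dots,x_N$ be particles with masses $m_1,\dots,m_N$, and let $\delta_\eps=\eps^{-d}\zeta(\cdot/\eps)$ be a kernel of width $\eps$. The smoothed density at the $i$-th particle is
\[ \rho_i:=\sum_{j=1}^N m_j\,\delta_\eps(x_i-x_j). \]
If $h$ is the initial particle distance, we call $(\eps/h)^d$ the number of neighbours.
\end{Definition}

``Smoothed particle hydrodynamics'' (SPH) \cite{Monaghan} is the Hamiltonian system obtained by evaluating the internal energy at these densities. Its convergence for fixed $\eps$ is shown in \cite{DGP,Evers}. For the quadratic pressure law, the joint limit $h,\eps\to0$ is due to Oelschl\"ager \cite{Oel} and to Franz and Wendland \cite{FW}. Gwiazda, Skrzeczkowski and Wo\'znicki \cite{GSW} recently treated higher powers of the density for a variant with a second convolution. All these results concern the state.

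The stability of SPH is usually examined by a plane wave analysis of a lattice at rest \cite{Swegle,Morris,DehnenAly}. In particular, Morris \cite{Morris} observed that rectangular lattices have unstable transverse modes, and that these become weaker if the Fourier transform of the kernel decays faster.

Adjoint based optimisation with particles was studied by Marburger, Marheineke and Pinnau \cite{MMP}. For the viscous Burgers equation, Marburger and Pinnau \cite{MP} discretise the state and the adjoint on a common particle set. They give error bounds of the form $\eps^r+h^m/\eps^{m+1}$ and a convergent subsequence of controls. Their work is our starting point. Exact discrete gradients of SPH are now used for shape optimisation, inverse problems and machine learning \cite{SchlegelSchulz,diffSPH}, but we know of no convergence theorem for them. Convergence of particle gradients for Fokker--Planck equations is investigated in \cite{HLY}. For grid based schemes it is known that high frequency modes can spoil controls \cite{Zuazua}, and that shocks can spoil adjoints \cite{GilesUlbrich}.

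Here we minimise a tracking functional $J$ subject to the barotropic Euler equations on the torus of dimension $d\ge 2$, and compare $J$ with its SPH counterpart $J_h$. We assume a smooth flow without vacuum, a positive and increasing pressure, a cubic initial lattice, and $h\le\eps^{1+\gamma}$ for some $\gamma>0$. The Fourier transform of the kernel is a positive symbol decaying like $|k|^{-s}$, $s>d+3$. Time is not discretised. The answer depends on the single number
\begin{equation}\label{eq:lambda}
 \lambda:=\frac1h\Big(\frac h\eps\Big)^{s/2}.
\end{equation}
We show that the gradients converge for all smooth data \emph{if and only if}
\begin{equation}\label{eq:overlap}
 \lambda=O\big(\log(1/h)\big),\qquad\text{equivalently}\qquad
 \Big(\frac\eps h\Big)^d\ge c\,\frac{N^{2/s}}{(\log N)^{2d/s}}\quad\text{for some }c>0,
\end{equation}
see theorem \ref{thm:equivalence}. For $\eps=h^\theta$ this means $\theta\le1-2/s$.
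If \eqref{eq:overlap} holds, then $J_h$, its first two derivatives and the non-degenerate optimal controls converge with rate $\eps^2$ (theorems \ref{thm:C2} and \ref{thm:controls}). If it fails, the discrete optimality conditions need not carry any information on the continuous problem. For finitely many actuators, and for targets and curl-free forces which are generic in the sense of Baire, the strict local minimisers of $J_h$ accumulate at \emph{every} admissible control (theorem \ref{thm:generic}). For the quadratic pressure law this cannot be seen from the values of the cost, as $J_h\to J$ uniformly on both sides of the threshold.

We first state the continuous problem. Then we introduce the particle system and construct approximate solutions of arbitrary order, following an idea of Strang \cite{Strang} which was used for vortex methods in \cite{HouLowengrub}. Next, we show that the linearisation along an arbitrary smooth flow grows at a rate of order $\lambda$. The upper bound gives the convergence results. Finally, the lower bound is used to construct the spurious minimisers.

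We use the following notation. We set $\T:=\R^d/\Z^d$, $\ip{k}:=(1+|k|^2)^{1/2}$ and $\hat g(k):=\int g(x)e^{-\ii k\cdot x}dx$. Functions and maps on $\T$ are identified with their lifts to $\R^d$. The unit vectors are $\be_1,\dots,\be_d$, a dot denotes a time derivative, and $\nabla v$ is the Jacobian of a vector field $v$. The constants $c,C>0$ do not depend on $h$ and $\eps$, and all estimates are meant for sufficiently small $h$.

Many functions come in \emph{families}. These depend continuously on time, smoothly on space and on a parameter $w$ in a Euclidean ball, and arbitrarily on $h$ and on further indices. We write $g=\cO(\theta_h)$ if each derivative of $g$ in space and in $w$, including $g$ itself, is bounded by a constant multiple of $\theta_h$, uniformly in time and in the indices. No time derivative is included in this notation.

\section{Optimal Control Problem}

Let $d\ge2$, $T>0$ and $\sigma>0$. The pressure law $P\in C^\infty(0,\infty)$ satisfies $P>0$ and $P'>0$. The internal energy $E$ is defined by $E'(\rho)=P(\rho)/\rho^2$, so that
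\begin{equation}\label{eq:thermo}
 E'>0,\qquad 2E'+\rho E''=P'/\rho>0 .
\end{equation}
For smooth initial values $\rho_0>0$ and $y_0$, and a force $F\in\cF:=C([0,T];C^\infty(\T)^d)$, the state equation reads
\begin{equation}\label{eq:state}
 \begin{aligned}
 \partial_t\rho+\Div(\rho y)&=0, & \rho(0)&=\rho_0,\\
 \partial_ty+y\cdot\nabla y+\rho^{-1}\nabla P(\rho)&=F,\qquad & y(0)&=y_0 .
 \end{aligned}
\end{equation}
Its flow $\Phi$ is given by $\dot\Phi=y\circ\Phi$ and $\Phi(0,X)=X$. For a diffeomorphism $\Psi$ of $\T$ and a function $b$ we set $b^\Psi:=(b/\det\nabla\Psi)\circ\Psi^{-1}$. Then \eqref{eq:state} becomes
\begin{equation}\label{eq:lagrange}
 \rho=\rho_0^\Phi,\qquad \ddot\Phi=\big(F-\rho^{-1}\nabla P(\rho)\big)\circ\Phi .
\end{equation}

\begin{Definition}
A force is regular if \eqref{eq:state} has a solution in $C^1([0,T];C^\infty)$ with $\rho>0$. A bounded set of regular forces is uniformly regular if $\rho$, $1/\rho$ and $y$ remain bounded in $C([0,T];C^\infty)$. A family of diffeomorphisms $\Psi(t,\cdot)$ is tame if $\Psi-\id$, $\dot\Psi$ and $\ddot\Psi$ are $\cO(1)$ and $\det\nabla\Psi\ge c$.
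\end{Definition}

\begin{Lemma}\label{lem:euler}
The regular forces form an open subset of $\cF$, on which the solution depends smoothly on the force. If $F=\cO(1)$ is a uniformly regular family, then its flows are tame. If moreover $Z=\cO(1)$, then there exists $\theta_0>0$ such that the family $F+\theta Z$, $|\theta|<\theta_0$, is uniformly regular.
\end{Lemma}
\begin{proof}
The system is symmetrisable hyperbolic, so this is the classical theory of \cite{Kato} and \cite[Ch.~2]{Majda}. A perturbation of the force which is small in one sufficiently high Sobolev norm keeps the solution close in $C^1$ on $[0,T]$, and the continuation principle then bounds all higher norms. Derivatives with respect to parameters solve linear symmetric hyperbolic systems with bounded smooth coefficients. The bounds on $\Phi$ follow from $\dot\Phi=y\circ\Phi$ and \eqref{eq:lagrange}.
\end{proof}

The control $u$ belongs to a Hilbert space $U$ and acts through $F=f+\mathcal Bu$. Here $f\in\cF$, and $\mathcal B:U\to\cF$ is linear and continuous. Examples are $U=H^1(0,T)$ with $\mathcal Bu=\chi(x)u(t)$, as in \cite{MP}, and $U=\R^q$ with $\mathcal Bu=\sum_ku_k\chi_k$.

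\begin{Assumption}\label{asp:data}
The set $U_{ad}\subset U$ is non-empty, closed and convex, and $f+\mathcal BU_{ad}$ is uniformly regular. The target $y_d$ belongs to $C^\infty(\T)^d$.
\end{Assumption}

If $\mathcal BU_{ad}$ is bounded, uniform regularity holds at least for small $T$. The reduced cost functional is
\begin{equation}\label{eq:cost}
\begin{aligned}
 J(u)&:=\frac12\int_\T\rho(T)|y(T)-y_d|^2dx+\frac\sigma2\|u\|_U^2\\
 &\phantom{:}=\frac12\int_\T\rho_0\big|\dot\Phi(T)-y_d(\Phi(T))\big|^2dX+\frac\sigma2\|u\|_U^2,
\end{aligned}
\end{equation}
and we consider the problem
\[ (\mathcal P)\qquad\qquad\text{minimise }J(u)\quad\text{over }u\in U_{ad}. \]
By lemma \ref{lem:euler}, $J$ is smooth in a neighbourhood of $U_{ad}$. We call $\bar u\in U_{ad}$ \emph{stationary} if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{ad}$. A stationary point is a \emph{non-degenerate optimal control} if, for some $\alpha>0$,
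\begin{equation}\label{eq:ssc}
 J''(\bar u)[v,v]\ge\alpha\|v\|_U^2\qquad\text{for all }v\in U_{ad}-U_{ad}.
\end{equation}

\section{Discretisation via Smoothed Particles}

The following assumption is made in the rest of the paper.

\begin{Assumption}\label{asp:kernel}
The kernel $\zeta\ge0$ is even and has integral one. For some $s>d+3$ and $c_\zeta>0$, and for all multi-indices $\beta$,
\[ \hat\zeta>0,\qquad|\partial^\beta\hat\zeta(k)|\le C_\beta\ip{k}^{-s-|\beta|},\qquad\lim_{|k|\to\infty}|k|^s\hat\zeta(k)=c_\zeta . \]
The pairs $(h,\eps)$ run through a sequence tending to zero, $1/h$ is an even integer, and $h\le\eps^{1+\gamma}$ for some $\gamma>0$.
\end{Assumption}

\begin{remark}
The model case is the Mat\'ern kernel, $\hat\zeta=\ip{k}^{-s}$. To get a kernel with compact support, multiply it by $\psi*\psi$, where $0\le\psi\in C_0^\infty$ is even and non-zero, and normalise. The transform is then a multiple of $\ip{\cdot}^{-s}*\hat\psi^2$, which has the required properties. Every admissible $\zeta$ belongs to $C^{3,\kappa}$ for some $\kappa\in(0,1)$. Away from the origin it is smooth and decays rapidly with all derivatives. Moreover, $c\ip k^{-s}\le\hat\zeta(k)\le1$.
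\end{remark}

Besides \eqref{eq:lambda} we use the abbreviations
\[ \Lambda:=1+\lambda\le 2\eps^{-1},\qquad\omega:=\eps^2+(h/\eps)^s\le2\eps^{\min(2,\gamma s)} . \]
Let $X_1,\dots,X_N$, $N=h^{-d}$, be the points of $h\Z^d/\Z^d$, and let $m_i:=h^d\rho_0(X_i)$. In sums over particles, $\delta_\eps$ is periodised. The SPH system is
\begin{equation}\label{eq:sph}
\begin{gathered}
 \ddot x_i=\bG_i(x)+F(t,x_i),\qquad x_i(0)=X_i,\qquad\dot x_i(0)=y_0(X_i),\\
 \bG_i(x):=-\sum_jm_j\big(E'(\rho_i)+E'(\rho_j)\big)\nabla\delta_\eps(x_i-x_j)
 =-\frac1{m_i}\nabla_{x_i}\sum_jm_jE(\rho_j).
\end{gathered}
\end{equation}
Since $\rho_i\ge m_i\delta_\eps(0)>0$, the map $\bG$ is periodic and of class $C^2$. Hence \eqref{eq:sph} has a unique solution on $[0,T]$ for every $F\in\cF$. For $\xi,\eta\in(\R^d)^N$ we set
\[ \ip{\xi,\eta}:=\sum_im_i\,\xi_i\cdot\eta_i,\qquad\|\xi\|^2:=\ip{\xi,\xi},\qquad|\xi|_\infty:=\max_i|\xi_i| . \]
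Note that $c\|\xi\|\le|\xi|_\infty\le Ch^{-d/2}\|\xi\|$.

If $\Psi$ is tame, the points $\Psi(t,X_i)$ have mutual distances at least $ch$. They are the nodes of the quadrature formula
\[ \Sigma^\alpha[b](X):=\sum_{z\in h\Z^d}h^d\,b(X+z)\,(\partial^\alpha\delta_\eps)\big(\Psi(X)-\Psi(X+z)\big), \]
which we consider for all labels $X\in\T$, and not only for those on the lattice. In this way the quadrature error becomes a smooth function of the label.

\begin{Lemma}\label{lem:quadrature}
Let $\Psi$ be tame and $b,\dot b=\cO(1)$. Then
\[ \Sigma^\alpha[b]=(\partial^\alpha b^\Psi)\circ\Psi+\cO(\omega)\quad\text{for }|\alpha|\le1,\qquad\Sigma^\alpha[b]=\cO(\Lambda^2)\quad\text{for }|\alpha|=2 . \]
Both relations may be differentiated once with respect to time.
\end{Lemma}
\begin{proof}
Set $g:=\partial^\alpha\delta_\eps$ and $\Gamma:=\frac{2\pi}h\Z^d$. Poisson's formula gives
\[ \Sigma^\alpha[b]=\sum_{k\in\Gamma}I(\cdot,k),\qquad I(X,k):=\int_{\R^d}b(X+z)\,g\big(\Psi(X)-\Psi(X+z)\big)e^{\ii k\cdot z}dz . \]
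As $\zeta$ is even, $I(\cdot,0)=(\delta_\eps*\partial^\alpha b^\Psi)\circ\Psi=(\partial^\alpha b^\Psi)\circ\Psi+\cO(\eps^2)$. We claim that for all $k\in\R^d$
\begin{equation}\label{eq:symbol}
 I(\cdot,k)=\frac{b}{\det\nabla\Psi}\;\hat g\big((\nabla\Psi)^{-\top}k\big)+\cO\big(\eps^{-s}\ip k^{|\alpha|-s-1}\big).
\end{equation}
This is the change of variables for pseudodifferential operators, cf.\ \cite[Sect.~18.1]{Hormander}. We recall Kuranishi's argument in order to follow the dependence on $\eps$. Since $\hat g(k)=(\ii k)^\alpha\hat\zeta(\eps k)$ and $\ip{\eps k}\ge\eps\ip k$, we have
\begin{equation}\label{eq:ghat}
 |\partial^\beta\hat g(k)|\le C_\beta\,\eps^{-s}\ip k^{|\alpha|-s-|\beta|}.
\end{equation}
Write $\Psi(X+z)-\Psi(X)=A(X,z)z$ with $A(X,z):=\int_0^1\nabla\Psi(X+\theta z)d\theta$. Fix a cut-off $\psi$ which equals one near zero and on whose support $A(X,\cdot)$ is uniformly invertible. After multiplication by $1-\psi(z)$, the amplitude in $I$ is a Schwartz function of $z$ with bounded seminorms. This part is therefore $\cO(\ip k^{-n})$ for every $n$. For the other part we define
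\[ a(z',k):=\psi(z')b(X+z')\int g\big(-A(X,z')z\big)e^{\ii k\cdot z}dz=\frac{\psi(z')b(X+z')}{|\det A(X,z')|}\,\hat g\big(A(X,z')^{-\top}k\big). \]
This function has compact support in $z'$ and satisfies \eqref{eq:ghat} in $k$. So do its derivatives in $z',X,w$ and their first time derivatives. Let $\tilde a(l,k)$ be its Fourier transform in $z'$. By Fourier inversion the remaining part of $I$ equals
\[ (2\pi)^{-d}\int\tilde a(l,k+l)\,dl=a(0,k)+(2\pi)^{-d}\int\big(\tilde a(l,k+l)-\tilde a(l,k)\big)dl . \]
We have $|\nabla_k\tilde a(l,k)|\le C_n\ip l^{-n}\eps^{-s}\ip k^{|\alpha|-s-1}$ for every $n$. The mean value theorem and Peetre's inequality now give \eqref{eq:symbol}, and the same argument applies to the derivatives.

We sum \eqref{eq:symbol} over $\Gamma\setminus\{0\}$ and use $\sum_{k\ne0}|k|^{-j}\le Ch^j$ for $j>d$. For $|\alpha|=0$ the sum is $\cO(\eps^{-s}h^s)$, and for $|\alpha|=2$ it is $\cO(\eps^{-s}h^{s-2})=\cO(\lambda^2)$. For $|\alpha|=1$ the leading term is odd in $k$ and cancels, which leaves $\cO(\eps^{-s}h^s)$.
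\end{proof}

We write $\Sigma^\nabla$ and $\Sigma^{\nabla^2}$ for the vector and the matrix of these sums, and define
\[ \rho_h:=\Sigma^0[\rho_0],\qquad G_h(\Psi):=-E'(\rho_h)\,\Sigma^\nabla[\rho_0]-\Sigma^\nabla\big[\rho_0E'(\rho_h)\big]. \]
For $x_i=\Psi(X_i)$ we have $\rho_h(X_i)=\rho_i$ and $G_h(\Psi)(X_i)=\bG_i(x)$. With $\rho:=\rho_0^\Psi$, lemma \ref{lem:quadrature} and \eqref{eq:thermo} yield
\begin{equation}\label{eq:consistency}
 \rho_h=\rho\circ\Psi+\cO(\omega),\qquad G_h(\Psi)=-\big(\rho^{-1}\nabla P(\rho)\big)\circ\Psi+\cO(\omega),
\end{equation}
again with one time derivative.

We also need crude bounds near such a configuration. Let $|x_i-\Psi(X_i)|\le\eps^2$ for all $i$. Then $\sum_jm_j|\nabla^n\delta_\eps(x_i-x_j)|\le C\eps^{-n}$ for $n\le3$, and the $\rho_i$ stay in a compact subset of $(0,\infty)$. Hence, with respect to $|\cdot|_\infty$,
\begin{equation}\label{eq:crude}
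 |D\bG|\le C\eps^{-2},\qquad|D^2\bG|\le C\eps^{-3},\qquad[D^2\bG]_{C^{0,\kappa}}\le C\eps^{-4}
\end{equation}
on this set.

\begin{Lemma}\label{lem:strang}
Let $F=\cO(1)$ be a uniformly regular family with flows $\Phi$, and let $\nu\in\mathbb N$. Then there exists a tame family $\Psi$ with $\Psi(0)=\id$, $\dot\Psi(0)=y_0$ and
\[ \ddot\Psi=G_h(\Psi)+F\circ\Psi+r,\qquad r=\cO(\eps^\nu),\qquad\partial_t^j(\Psi-\Phi)=\cO(\omega)\quad(j\le2). \]
\end{Lemma}
\begin{proof}
For a regular force $\tilde F$ with flow $\tilde\Phi$ and density $\tilde\rho$ set
\[ R_h(\tilde F):=G_h(\tilde\Phi)\circ\tilde\Phi^{-1}+\tilde\rho^{-1}\nabla P(\tilde\rho). \]
By \eqref{eq:lagrange} we have $\partial_t^2\tilde\Phi=G_h(\tilde\Phi)+(\tilde F-R_h(\tilde F))\circ\tilde\Phi$. By \eqref{eq:consistency}, $R_h(\tilde F)=\cO(\omega)$ for every uniformly regular family $\tilde F=\cO(1)$.

Define $F_0:=F$ and $F_{n+1}:=F+R_h(F_n)$. Suppose that $F_{n-1}=\cO(1)$ is uniformly regular and that $F_n-F_{n-1}=\omega^nZ$ with $Z=\cO(1)$. This is true for $n=1$. By lemma \ref{lem:euler} the family $F_{n-1}+\theta Z$, $|\theta|<\theta_0$, is uniformly regular, and it contains $F_n$ for small $h$. Regarding $\theta$ as a further parameter, we get $\partial_\theta R_h(F_{n-1}+\theta Z)=\cO(\omega)$. Integration over $0\le\theta\le\omega^n$ gives $F_{n+1}-F_n=\cO(\omega^{n+1})$. In the same way, the flows of $F_n$ and $F_{n-1}$ differ by $\cO(\omega^n)$, together with two time derivatives.

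Let $\Psi$ be the flow of $F_n$. Then $r=(F_n-F_{n+1})\circ\Psi=\cO(\omega^{n+1})$, and it remains to take $n$ large.
\end{proof}

Finally, we introduce the norms belonging to the kernel. Let $W\mu:=\delta_\eps*\mu$, let $(\mu,\phi)$ be the pairing of a distribution with a function, and set
\[ \|\mu\|_-^2:=\sum_{k\in2\pi\Z^d}\hat\zeta(\eps k)|\hat\mu(k)|^2=(\mu,W\mu),\qquad\|\phi\|_+^2:=\sum_{k\in2\pi\Z^d}\frac{|\hat\phi(k)|^2}{\hat\zeta(\eps k)} . \]
These norms are dual to each other. Moreover, $\|W\mu\|_+=\|\mu\|_-$ and $\|\phi\|_{L^2}\le\|\phi\|_+$.

\begin{Lemma}\label{lem:commutator}
Let $b=\cO(1)$ be a function and $v=\cO(1)$ a vector field, and define $\cC_v\mu:=v\cdot\nabla W\mu-W\Div(v\mu)$. Then
\[ \|b\phi\|_+\le C\|\phi\|_+,\qquad\|bW\mu-W(b\mu)\|_+\le C\eps\|\mu\|_-,\qquad\|\cC_v\mu\|_+\le C\|\mu\|_- . \]
If $b\ge c$, then also
\begin{equation}\label{eq:garding}
 (\mu,bW\mu)\ge\int_\T b\,(W\mu)^2dx-C\eps\|\mu\|_-^2 .
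\end{equation}
\end{Lemma}
\begin{proof}
Let $z(k):=\hat\zeta(\eps k)$. In the Fourier basis the three operators have the entries
\[ \hat b(k-l),\qquad\hat b(k-l)\big(z(l)-z(k)\big),\qquad\ii\,\hat v(k-l)\cdot\big(lz(l)-kz(k)\big). \]
By assumption \ref{asp:kernel} we have $z(k)\le C\ip{k-l}^sz(l)$, $|\nabla z|\le C\eps z$ and $|\nabla(kz)|\le Cz$. Therefore
\[ \eps^{-1}|z(l)-z(k)|+|lz(l)-kz(k)|\le C\ip{k-l}^{s+1}\sqrt{z(k)z(l)} . \]
As $\hat b$ and $\hat v$ decay rapidly, Young's inequality for convolutions gives the three bounds. Applying the second one to $\sqrt b$ twice, we obtain
\[ (\mu,bW\mu)=\|\sqrt b\,\mu\|_-^2+O(\eps)\|\mu\|_-^2=\|\sqrt b\,W\mu\|_+^2+O(\eps)\|\mu\|_-^2, \]
and \eqref{eq:garding} follows.
\end{proof}

\begin{Lemma}\label{lem:sampling}
Let $\Psi$ be tame, $x_i=\Psi(X_i)$, $\rho=\rho_0^\Psi$ and $b=\cO(1)$. Then for $n=1,2$
\[ \Big|\sum_im_i\,b(x_i)\phi(x_i)^n-\int_\T\rho\,b\,\phi^n\,dx\Big|\le C\,\frac h\eps\,\|\phi\|_+^n . \]
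In particular, $\sum_im_i\phi(x_i)^2\le C\|\phi\|_+^2$.
\end{Lemma}
\begin{proof}
The cells $\Psi(X_i+[0,h)^d)$ have $\rho$-mass $m_i(1+O(h))$. They lie in balls $B_i$ of radius $Ch$ around $x_i$, which have bounded overlap. Let $j_0:=\lfloor d/2\rfloor+1\le s/2$. The scaled inequalities of Sobolev and Poincar\'e give
\[ h^d\sup_{B_i}|\phi-\phi(x_i)|^2\le C\sum_{j=1}^{j_0}h^{2j}\|\nabla^j\phi\|_{L^2(B_i)}^2 . \]
Moreover, $\eps^j\|\nabla^j\phi\|_{L^2}\le C\|\phi\|_+$ for $j\le j_0$. Thus the step function with the values $\phi(x_i)$ on the cells differs from $\phi$ by at most $C(h/\eps)\|\phi\|_+$ in $L^2$. This implies the claim.
\end{proof}

\section{Linearisation of the Particle System}

In this section $\Psi$ is tame and $x_i(t):=\Psi(t,X_i)$. The operator $H(t):=-D\bG(x(t))$ is symmetric with respect to $\ip{\cdot,\cdot}$. Hence \eqref{eq:crude} gives $\|H\|\le C\eps^{-2}$. We study the equation
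\begin{equation}\label{eq:linear}
 L\xi:=\ddot\xi+H\xi-A\xi=0,\qquad(A\xi)_i=A_i(t)\xi_i,
\end{equation}
with continuous matrices $|A_i(t)|\le C$. Its propagator $S(t,\tau)$ acts on the pairs $(\xi,\dot\xi)$, which we measure by $\|\xi(t)\|_1^2:=\|\xi(t)\|^2+\|\dot\xi(t)\|^2$.

Let $a:=E'(\rho_h)\circ\Psi^{-1}$ and $b:=E''(\rho_h)\circ\Psi^{-1}$. For functions, an index $i$ denotes evaluation at $x_i$. The form $Q(\xi):=\ip{H\xi,\xi}$ is the second variation of $\sum_im_iE(\rho_i)$, i.e.
\begin{equation}\label{eq:Q1}
\begin{gathered}
 Q(\xi)=\sum_im_i\big(b_i(\rho_i')^2+a_i\rho_i''\big),\\
 \rho_i':=\sum_jm_j\nabla\delta_\eps(x_i-x_j)\cdot(\xi_i-\xi_j),\qquad
 \rho_i'':=\sum_jm_j\nabla^2\delta_\eps(x_i-x_j)[\xi_i-\xi_j,\xi_i-\xi_j].
\end{gathered}
\end{equation}
With $v:=\dot\Psi\circ\Psi^{-1}$ and $V_i:=\nabla v(x_i)$, we define the Eulerian variations of the velocity and of the density by
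\[ \eta:=\dot\xi-V\xi,\qquad(\mu,\psi):=\sum_im_i\,\xi_i\cdot\nabla\psi(x_i). \]

\begin{Lemma}\label{lem:energy}
For all $\xi$ we have $Q(\xi)\ge c\|\mu\|_-^2-C\Lambda^2\|\xi\|^2$. If $L\xi=0$, then $\cE:=\|\eta\|^2+Q(\xi)$ satisfies
\[ |\dot\cE|\le C\big(\|\eta\|^2+\|\mu\|_-^2+\Lambda^2\|\xi\|^2\big). \]
\end{Lemma}
\begin{proof}
Set $\phi:=W\mu=-\sum_jm_j\,\xi_j\cdot\nabla\delta_\eps(\cdot-x_j)$ and
\[ g_i:=\sum_jm_j\nabla\delta_\eps(x_i-x_j),\qquad M_i:=\sum_jm_j(a_i+a_j)\nabla^2\delta_\eps(x_i-x_j). \]
By lemma \ref{lem:quadrature}, the functions $a,b,\partial_ta,\partial_tb$ are $\cO(1)$, and
\begin{equation}\label{eq:coefficients}
 |g_i|+|\dot g_i|\le C,\qquad|M_i|+|\dot M_i|\le C\Lambda^2 .
\end{equation}
We have $\rho_i'=\phi_i+g_i\cdot\xi_i$. Expanding $\rho_i''$ gives
\[ \sum_im_ia_i\rho_i''=\sum_im_i\,\xi_i\cdot M_i\xi_i+2\sum_im_ia_i\,\xi_i\cdot\nabla\phi(x_i). \]
Hence, by the product rule,
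\begin{equation}\label{eq:Q2}
 Q(\xi)=2(\mu,a\phi)+\sum_im_i\Big(b_i(\phi_i+g_i\cdot\xi_i)^2-2\phi_i\,\nabla a(x_i)\cdot\xi_i+\xi_i\cdot M_i\xi_i\Big).
\end{equation}
With $\rho=\rho_0^\Psi$, lemma \ref{lem:sampling} yields
\[ Q(\xi)\ge2(\mu,a\phi)+\int_\T\rho\,b\,\phi^2dx-C\frac h\eps\|\mu\|_-^2-C\|\mu\|_-\|\xi\|-C\Lambda^2\|\xi\|^2 . \]
By \eqref{eq:thermo} and \eqref{eq:consistency} there is $c_1>0$ with $2a\ge2c_1$ and $2a+\rho b\ge c_1$. We apply \eqref{eq:garding} to the function $2a-c_1$ and get
\[ 2(\mu,a\phi)+\int_\T\rho\,b\,\phi^2dx\ge(c_1-C\eps)\|\mu\|_-^2+\int_\T(2a-c_1+\rho b)\phi^2dx\ge\frac{c_1}2\|\mu\|_-^2 . \]
The first claim follows by Young's inequality.

For the second claim we write \eqref{eq:linear} as
\begin{equation}\label{eq:firstorder}
 \dot\xi=\eta+V\xi,\qquad\dot\eta=-H\xi+(A-\dot V-V^2)\xi-V\eta .
\end{equation}
Here $V$ and $\dot V$ are bounded, since $\Psi$ is tame. The terms $\pm2\ip{H\xi,\eta}$ cancel in $\dot\cE$. It therefore suffices to estimate the derivative of $Q(\xi)$ under the evolution $\dot x_i=v(x_i)$, $\dot\xi=V\xi$. With $D_t:=\partial_t+v\cdot\nabla$, this evolution gives
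\[ \frac d{dt}(\mu,\psi)=(\mu,D_t\psi),\qquad\text{i.e.}\qquad\partial_t\mu=-\Div(v\mu)\quad\text{and}\quad D_t\phi=\cC_v\mu . \]
We may take $\psi=a\phi$, because $\zeta\in C^3$. By lemma \ref{lem:commutator},
\[ \Big|\frac d{dt}(\mu,a\phi)\Big|=\big|(\mu,\phi D_ta+a\,\cC_v\mu)\big|\le C\|\mu\|_-^2 . \]
Furthermore $\dot\phi_i=(\cC_v\mu)(x_i)$, so lemmas \ref{lem:commutator} and \ref{lem:sampling} give $\sum_im_i(\phi_i^2+\dot\phi_i^2)\le C\|\mu\|_-^2$. Together with \eqref{eq:coefficients}, this bounds the derivative of the sum in \eqref{eq:Q2} by $C(\|\mu\|_-^2+\Lambda^2\|\xi\|^2)$.
\end{proof}

\begin{Theorem}\label{thm:upper}
For all $t,\tau\in[0,T]$, the norm of $S(t,\tau)$ is at most $C\eps^{-2d-3}e^{C\lambda}$, both with respect to $\|\cdot\|_1$ and with respect to the maximum norm. The constant depends on $A$ and $\Psi$ only through the bound on $A$ and finitely many of the bounds which make $\Psi$ tame.
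\end{Theorem}
\begin{proof}
Let $\mathcal N:=\cE+C_1\Lambda^2\|\xi\|^2$ with $C_1$ large. Lemma \ref{lem:energy} and \eqref{eq:firstorder} show that
\[ c\big(\|\eta\|^2+\|\mu\|_-^2+\Lambda^2\|\xi\|^2\big)\le\mathcal N\le C\eps^{-2}\|\xi\|_1^2,\qquad|\dot{\mathcal N}|\le C\Lambda\mathcal N . \]
Gronwall's lemma gives $\|S(t,\tau)\|\le C\eps^{-1}e^{C\lambda}$. By \eqref{eq:Q2},
\[ (H\xi)_i=(M_i+b_i\,g_i\otimes g_i)\xi_i+\sum_jm_jT_{ij}\xi_j\qquad\text{with }|T_{ij}|\le C\eps^{-2d-2}. \]
Thus $|\ddot\xi_i|\le C\Lambda^2|\xi_i|+C\eps^{-2d-2}\|\xi\|$. Applying Gronwall's lemma to $\Lambda|\xi_i|+|\dot\xi_i|$ gives the bound in the maximum norm.
\end{proof}

The next theorem shows that the rate $\lambda$ is attained along every flow. The initial value is a transverse mode of the type found in \cite{Morris}. We have to show that it keeps growing for a fixed time, although the lattice is deformed.

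\begin{Theorem}\label{thm:lower}
Let $\Psi(0)=\id$ and $\lambda\to\infty$. Then there exist $t_0\in(0,T]$ and $c>0$, independent of $h$, such that $\|S(t_0,0)\|\ge e^{c\lambda}$.
\end{Theorem}
\begin{proof}
Let $k_*:=\pi\be_2/h$ and $\xi_i^0:=e^{\ii k_*\cdot X_i}\be_1=\pm\be_1$. For $X_j=X_i+z$ we have
\[ \xi_i^0-\xi_j^0=(1-e^{\ii k_*\cdot z})\xi^0_i,\qquad(1-e^{\ii k_*\cdot z})^2=2(1-e^{\ii k_*\cdot z}). \]
We evaluate the sums in \eqref{eq:Q1} at $t=0$ by Poisson's formula. The factor $e^{\ii k_*\cdot z}$ replaces $\Gamma$ by $\Gamma+k_*$. Hence \eqref{eq:symbol} gives $\rho_i'=O(1+h\lambda^2)$ and
\[ \rho_i''=2\rho_0(X_i)\sum_{k\in\Gamma}k_1^2\big(\hat\zeta(\eps(k+k_*))-\hat\zeta(\eps k)\big)+O(1+h\lambda^2). \]
Since $h\lambda\to0$, we have $(\rho_i')^2=o(\lambda^2)$. By dominated convergence, $\lambda^{-2}$ times the last sum tends to
\[ c_\zeta(2\pi)^{2-s}\sum_{j\in\Z^d,\;j_1\ne0}j_1^2\big(|j+\tfrac12\be_2|^{-s}-|j|^{-s}\big). \]
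This number is negative. Indeed, $|j|^{-s}$ is a positive multiple of $\int_0^\infty\theta^{s/2-1}e^{-\theta|j|^2}d\theta$, and for all $\theta>0$
\[ \sum_{n\in\Z}\big(e^{-\theta(n+1/2)^2}-e^{-\theta n^2}\big)=\sqrt{\pi/\theta}\,\sum_{n\in\Z}\big((-1)^n-1\big)e^{-\pi^2n^2/\theta}<0 . \]
As $a_i\ge c$, we conclude that $Q(\xi^0)\le-4c_0^2\lambda^2\|\xi^0\|^2$ at $t=0$, for some $c_0>0$.

Now let $L\xi=0$ with $\xi(0)=\xi^0$ and $\eta(0)=2c_0\lambda\xi^0$, and set
\[ \alpha:=\ip{\xi,\eta}/\|\xi\|^2,\qquad\beta:=\cE/\|\xi\|^2 . \]
Then $\alpha(0)=2c_0\lambda$ and $\beta(0)\le0$. Consider the maximal interval starting at zero on which $\xi\neq0$, $\alpha\ge c_0\lambda$ and $\beta\le\lambda^2$. On this interval lemma \ref{lem:energy} gives $\|\eta\|+\|\mu\|_-\le C\lambda\|\xi\|$ and $|\beta|\le C\lambda^2$. From \eqref{eq:firstorder} we obtain
\[ \frac d{dt}\log\|\xi\|^2=2\alpha+O(1),\qquad\frac d{dt}\ip{\xi,\eta}=2\|\eta\|^2-\cE+O(\lambda)\|\xi\|^2 . \]
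Using $\|\eta\|\ge\alpha\|\xi\|$ and lemma \ref{lem:energy} again, we arrive at
\[ \dot\alpha\ge-\beta-C\lambda,\qquad\dot\beta\le C\lambda^2-2\alpha\beta . \]
The second inequality implies $\beta\le C\lambda/(2c_0)$, which is smaller than $\lambda^2$. The first one then gives $\dot\alpha\ge-C_2\lambda$. Hence the interval contains $[0,t_0]$ with $t_0:=\min(T,c_0/C_2)$, and
\[ \|\xi(t_0)\|\ge c\,e^{c_0t_0\lambda}\|\xi^0\|\ge c\,\lambda^{-1}e^{c_0t_0\lambda}\|\xi(0)\|_1 .\qedhere \]
\end{proof}

\section{Discretisation of the Optimal Control Problem}

For $u\in U$ let $x$ solve \eqref{eq:sph} with $F=f+\mathcal Bu$, and set
\[ J_h(u):=\frac12\sum_im_i\big|\dot x_i(T)-y_d(x_i(T))\big|^2+\frac\sigma2\|u\|_U^2 . \]
This functional is of class $C^2$. Its derivative is the quantity computed by the discrete adjoint equation. The discrete problem is
\[ (\mathcal P_h)\qquad\qquad\text{minimise }J_h(u)\quad\text{over }u\in U_{ad}, \]
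and its stationary points are defined as for \minCont.

\begin{Theorem}\label{thm:C2}
Let assumptions \ref{asp:data} and \ref{asp:kernel} and the overlap condition \eqref{eq:overlap} hold. Then, uniformly in $u\in U_{ad}$, in $t$ and in $i$,
\begin{gather*}
 |x_i(t)-\Phi(t,X_i)|+|\dot x_i(t)-\dot\Phi(t,X_i)|\le C\eps^2,\\
 |J_h(u)-J(u)|+\|J_h'(u)-J'(u)\|+\|J_h''(u)-J''(u)\|\le C\eps^2 .
\end{gather*}
\end{Theorem}
\begin{proof}
We note two consequences of \eqref{eq:overlap}. First, $h/\eps=(h\lambda)^{2/s}$ is bounded by a positive power of $h$. Hence $(h/\eps)^s=\eps^2(\lambda h/\eps)^2\le\eps^2$, and $\omega\le2\eps^2$. Second, $\lambda\ge1$ implies $h^{s-2}\ge\eps^s$. Hence $\lambda\le C\log(1/\eps)$ in any case.

We consider the family $F=f+\mathcal B(u+wv)$ with the indices $u\in U_{ad}$, $\|v\|_U=1$ and the parameter $|w|<w_0$. It is uniformly regular for small $w_0$. Let $\Psi$ be given by lemma \ref{lem:strang}, and take $A_i=\nabla F(\Psi(X_i))$ in \eqref{eq:linear}. By theorem \ref{thm:upper}, the propagator is bounded by $\eps^{-n_0}$ in the maximum norm. The exponent $n_0$ can be chosen independently of $\nu$, because $\partial_t^j(\Psi-\Phi)=\cO(\omega)$ for $j\le2$.

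The error $\xi_i:=x_i-\Psi(X_i)$ has zero initial values. As long as $|\xi|_\infty\le\eps^2$, \eqref{eq:crude} gives
\[ |L\xi|_\infty\le C\eps^\nu+C\eps^{-3}|\xi|_\infty^2 . \]
For $\nu\ge2n_0+4$, Duhamel's formula and a continuity argument yield
\begin{equation}\label{eq:close}
 |\xi|_\infty+|\dot\xi|_\infty\le C\eps^{\nu-n_0}\qquad\text{on }[0,T].
\end{equation}
This proves the first estimate.

The coefficients of the linearisation along $x$ differ from those of $L$ by $O(\eps^{\nu-n_0-3})=O(\eps^{n_0+1})$. Its propagator is therefore bounded by $2\eps^{-n_0}$. The variational equations and \eqref{eq:crude} now show that $w\mapsto(x(T),\dot x(T))$ is bounded in $C^{2,\kappa}$ by a power of $1/\eps$ which does not depend on $\nu$.

Let $j(w):=J(u+wv)$ and $j_h(w):=J_h(u+wv)$. Define $\tilde j_h$ like $j_h$, but with $\Psi(X_i)$ in place of $x_i$. Then $\tilde j_h-j=\cO(\omega+h^2)=\cO(\eps^2)$, by lemma \ref{lem:strang} and the error bound for the trapezoidal rule in \eqref{eq:cost}. Moreover, by \eqref{eq:close} and the previous paragraph,
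\[ \|j_h-\tilde j_h\|_{C^0}\le C\eps^{\nu-n_0},\qquad\|j_h-\tilde j_h\|_{C^{2,\kappa}}\le C\eps^{-n_1}, \]
with $n_1$ independent of $\nu$. We interpolate between these bounds and choose $\nu$ large, which gives $\|j_h-\tilde j_h\|_{C^2}\le C\eps^2$. Finally, we set $w=0$ and take the supremum over $v$. This suffices for the second derivatives, as they are symmetric.
\end{proof}

\begin{Theorem}\label{thm:controls}
Under the assumptions of theorem \ref{thm:C2} the following holds.
\begin{enumerate}
\item If stationary points of \minDiscr\ converge in $U$ along a subsequence, then the limit is stationary for \minCont.
\item Let $\bar u$ be a non-degenerate optimal control of \minCont. Then there exists $R>0$ such that, for small $h$, \minDiscr\ has exactly one stationary point $u_h$ with $\|u_h-\bar u\|_U\le R$. It is a strict local minimiser and satisfies
\[ \|u_h-\bar u\|_U\le C\eps^2 . \]
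\end{enumerate}
\end{Theorem}
\begin{proof}
For (1) we pass to the limit in the variational inequality, using the uniform convergence of $J_h'$.

For (2), the continuity of $J''$ and theorem \ref{thm:C2} provide $R>0$ such that $J_h''$ satisfies \eqref{eq:ssc} with $\alpha/2$ at all points of $\{u\in U_{ad}:\|u-\bar u\|_U\le R\}$. Thus $J_h$ is strongly convex on this set. It has a unique minimiser $u_h$ there, and no other point of the set can be stationary. Since $J_h'(u_h)(\bar u-u_h)\ge0$ and $J'(\bar u)(\bar u-u_h)\le0$, we get
\[ \frac\alpha2\|\bar u-u_h\|_U^2\le\big(J_h'(\bar u)-J_h'(u_h)\big)(\bar u-u_h)\le\big(J_h'(\bar u)-J'(\bar u)\big)(\bar u-u_h)\le C\eps^2\|\bar u-u_h\|_U . \]
In particular $\|u_h-\bar u\|_U<R$ for small $h$, so that $u_h$ is a strict local minimiser on $U_{ad}$.
\end{proof}

For the quadratic pressure law the values of $J_h$ converge without \eqref{eq:overlap}. This follows from the relative energy argument of \cite{Oel,FW}, which we repeat in our setting.

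\begin{Lemma}\label{lem:values}
Let $P(\rho)=\rho^2/2$, and let assumptions \ref{asp:data} and \ref{asp:kernel} hold. Then $|J_h-J|\le C(\eps^2+h/\eps)$ on $U_{ad}$.
\end{Lemma}
\begin{proof}
Let $\delta$ be the Dirac measure, $\mu:=\sum_im_i\delta(\cdot-x_i)-\rho$ and $\eta_i:=\dot x_i-y(x_i)$. Since $E'=1/2$, we have
\begin{gather*}
 \dot\eta_i=-\nabla W\mu(x_i)+\nabla(\rho-W\rho)(x_i)-\nabla y(x_i)\eta_i,\\
 \partial_t\mu+\Div(y\mu)=-\Div\sum_im_i\eta_i\,\delta(\cdot-x_i).
\end{gather*}
Hence, by lemma \ref{lem:commutator},
\[ \frac d{dt}\big(\|\eta\|^2+\|\mu\|_-^2\big)\le(\mu,\cC_y\mu)+C\eps^2\|\eta\|+C\|\eta\|^2\le C\big(\|\eta\|^2+\|\mu\|_-^2+\eps^4\big). \]
Initially $\eta=0$, and $\|\mu\|_-\le Ch/\eps$ by lemma \ref{lem:sampling}. Gronwall's lemma gives $\|\eta\|+\|\mu\|_-\le C(\eps^2+h/\eps)$. It remains to note that, with all terms taken at time $T$,
\[ J_h-J=\tfrac12\|\eta\|^2+\ip{\eta,(y-y_d)(x)}+\tfrac12\big(\mu,|y-y_d|^2\big).\qedhere \]
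\end{proof}

\section{Spurious Minimisers}

We turn to the case in which \eqref{eq:overlap} fails. Let $U=\R^q$ and $\mathcal Bu=\sum_{k=1}^qu_k\chi_k$, and let $U_{ad}$ be compact and convex with non-empty interior. Let $\cF_0\subset\cF$ be the closed subspace of curl-free forces, i.e.\ those for which $\nabla F$ is symmetric. The initial values $\rho_0,y_0$ are arbitrary but fixed. By \emph{data} we now mean an element $(f,\chi_1,\dots,\chi_q,y_d)$ of the Fr\'echet space $\cF_0^{q+1}\times C^\infty(\T)^d$. We denote by $\cD$ the set of data for which all forces in $f+\mathcal BU_{ad}$ are regular. By lemma \ref{lem:euler} and compactness, $\cD$ is open and its elements satisfy assumption \ref{asp:data}.

The following theorem shows that a very small change of the data gives the discrete gradient any prescribed value and makes the discrete Hessian positive definite. The main difficulty is the Hessian. It contains terms of unknown sign which may be exponentially large, and these have to be dominated by a perturbation of size $h^K$.

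\begin{Theorem}\label{thm:construction}
Let assumption \ref{asp:kernel} hold and $\lambda/\log(1/h)\to\infty$. Fix data in $\cD$ which are Lipschitz continuous in time with values in $C^\infty$, a control $u\in U_{ad}$ and an integer $K\ge d$. Let $g_h\in\R^q$ satisfy $|g_h|\le h^{-K}$. Then for small $h$ there exist data which differ from the given ones by at most $C_jh^{K-j}$ in $C([0,T];C^j)$ for every $j$, and for which
\[ \nabla J_h(u)=g_h\qquad\text{and}\qquad\nabla^2J_h(u)\ge\mathrm{Id}. \]
\end{Theorem}
\begin{proof}
Let $F:=f+\mathcal Bu$, so that the control $u+w$ produces the force $F+\sum_kw_k\chi_k$. We modify $F$, $\chi_k$ and $y_d$ in five steps, keeping their names, and set $f:=F-\mathcal Bu$ at the end. We fix
\[ \ell:=h^{K+1},\qquad K_1:=4K+d+4,\qquad\nu:=8K+2d+8 . \]

\emph{Step 1: independent sensitivities.}
We add $h^K\cos(2\pi kt/\ell)\,\be_1$ to $\chi_k$. The family $F+\sum_kw_k\chi_k$ is still $\cO(1)$, and it is uniformly regular for small $|w|$. Since $\lambda\ge1$ implies $\eps^s\le h^{s-2}$, lemma \ref{lem:strang} provides a tame family $\Psi$ with residual $r=\cO(h^\nu)$. At $w=0$ we set
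\[ x_i:=\Psi(X_i),\qquad\xi_i^k:=\partial_{w_k}\Psi(X_i),\qquad\xi_i^{kl}:=\partial_{w_k}\partial_{w_l}\Psi(X_i). \]
The functions $\xi^k$ and $\xi^{kl}$ and their time derivatives are bounded in the maximum norm and vanish at $t=0$. Let $L$ be as in \eqref{eq:linear} with $A_i=\nabla F(x_i)$. Differentiating the equation for $\Psi$ gives
\begin{equation}\label{eq:hierarchy}
\begin{gathered}
 \ddot x=\bG(x)+F(x)+r^0,\qquad L\xi^k=\chi_k(x)+r^k,\qquad L\xi^{kl}=Y_{kl}(\xi)+r^{kl},\\
 Y_{kl}(\xi):=\big(D^2\bG(x)+\nabla^2F(x)\big)[\xi^k,\xi^l]+\nabla\chi_k(x)\xi^l+\nabla\chi_l(x)\xi^k,
\end{gathered}
\end{equation}
where all residuals are $O(h^\nu)$ in the maximum norm. We claim that for every particle $i$, every interval $I\subset[0,T]$ of length $\ell$ and every $w\in\R^q$
\begin{equation}\label{eq:independent}
 \int_I\Big|\sum_kw_k\xi_i^k\Big|^2dt\ge c\,h^{7K+5}|w|^2 .
\end{equation}
Let $|w|=1$ and $\vartheta:=\be_1\cdot\sum_kw_k\xi_i^k$. By \eqref{eq:consistency}, the term $(H\xi^k)_i=-\partial_{w_k}G_h(\Psi)(X_i)$ is uniformly Lipschitz continuous in time. The same is true of $\nabla F(x_i)\xi_i^k$ and of the original $\chi_k(x_i)$. Hence, on $I$,
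\[ \ddot\vartheta=h^K\sum_kw_k\cos(2\pi kt/\ell)+\text{const}+O(\ell). \]
The functions $1$, $\cos(2\pi kt)$, $\sin(2\pi kt)$, $1\le k\le q$, have a biorthogonal system in $C_0^\infty(0,1)$. By scaling we obtain $\psi\in C_0^\infty(I)$ with
\[ \int_I\psi\,dt=0,\qquad\int_I\psi\sum_kw_k\cos(2\pi kt/\ell)\,dt=\ell,\qquad|\psi|+\ell^2|\ddot\psi|\le C . \]
Therefore $\frac12h^K\ell\le\int_I\ddot\vartheta\psi=\int_I\vartheta\ddot\psi\le C\ell^{-3/2}\|\vartheta\|_{L^2(I)}$, which proves \eqref{eq:independent}.

\emph{Step 2: removing the residuals.}
The points $x_i(t)$ have mutual distances at least $ch$. Let $\psi_0$ be a cut-off which equals one near zero and has sufficiently small support. Let $\alpha_i(t)$ and $n_i(t)$ be continuous vectors of size $O(h^K)$. All further changes of $F$ and $\chi_k$ have the form
\begin{equation}\label{eq:bump}
 Z(t,x):=\nabla\sum_i\psi_0\Big(\frac{x-x_i}h\Big)\Big(\alpha_i\cdot(x-x_i)+\frac12\,n_i\cdot(x-x_i)\,|x-x_i|^2\Big).
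\end{equation}
This force is curl-free, and its $C^j$-norm is $O(h^{K-j})$. Moreover $Z(x_i)=\alpha_i$, $\nabla Z(x_i)=0$ and
\begin{equation}\label{eq:cubic}
 p\cdot\nabla^2Z(x_i)[\xi,\xi]=(n_i\cdot p)|\xi|^2+2(n_i\cdot\xi)(p\cdot\xi)\qquad\text{for }p,\xi\in\R^d .
\end{equation}
In particular, such changes never affect $L$. For $n_i=0$ they do not affect $Y_{kl}$ either.

Taking $n_i=0$, we add $r^0$ to the values $F(x)$ and $r^k$ to the values $\chi_k(x)$. By \eqref{eq:hierarchy}, $x$ is now the exact solution of \eqref{eq:sph} for the control $u$, and $\xi^k$ is its exact derivative with respect to $u_k$.

\emph{Step 3: a large adjoint state.}
As $H-A$ is symmetric, the propagator is symplectic. Hence
\[ \Theta(t):=\|S(T,t)\|=\|S(t,T)\| . \]
Theorem \ref{thm:lower} gives $\Theta(0)\Theta(t_0)\ge e^{c\lambda}$. So there is a time $t_*$ at which $\Theta(t_*)\ge e^{c\lambda/2}$, and this exceeds every power of $1/h$. Let $\tau$ be the last time with $\Theta(\tau)=h^{-K_1}$. Then $\Theta\le h^{-K_1}$ on $[\tau,T]$. The generator of $S$ has norm $O(h^{-2})$, so $S$ is bounded over time intervals of length $h^2$. In particular, $\tau+h^2<T$. We choose a solution $z$ of $Lz=0$ with
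\[ \|z(\tau)\|_1=h^{K_1},\qquad\|z(T)\|_1=1 . \]
The discrete adjoint state $p$ is defined by
\[ Lp=0,\qquad p_i(T)=\dot x_i(T)-y_d(x_i(T)),\qquad\dot p_i(T)=\nabla y_d(x_i(T))^\top p_i(T). \]
The derivative of the tracking term in a direction $\xi$ is
\[ \cL(\xi):=\ip{p(T),\dot\xi(T)}-\ip{\dot p(T),\xi(T)} . \]
Integration by parts shows that
\begin{equation}\label{eq:duality}
 \cL(\xi)=\int_0^T\ip{p,L\xi}\,dt\qquad\text{if }\xi(0)=\dot\xi(0)=0 .
\end{equation}
By adding affine functions times $\psi_0((x-x_i(T))/h)$, we can change the values and the first derivatives of $y_d$ at the points $x_i(T)$ by arbitrary amounts of size $O(h^K)$. Such a change has $C^j$-norm $O(h^{K-j})$, and it leaves the second derivatives at these points unchanged. We first arrange that $|p_i(T)|\ge h^K$ for all $i$. After that, every change of $(p(T),\dot p(T))$ of maximum norm at most $h^{2K}$ can be realised in this way. These changes contain a ball of radius $R=ch^{2K+d/2}$ with respect to $\|\cdot\|_1$.

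We consider two linear functionals of $(p(T),\dot p(T))$, both of norm one. The first is $\cL(z)$. The second is the component along a most expanded direction of $S(t_*,T)$. A step of length $R/2$ makes the modulus of the first at least $R/2$. A further step of length $R/4$ makes the modulus of the second at least $R/4$. For the resulting $y_d$ we have
\begin{equation}\label{eq:adjointlarge}
 |\cL(z)|\ge R/4,\qquad\Pi:=\max_{[0,T]}\|p\|_1\ge R\,\Theta(t_*)/4 .
\end{equation}
Thus $\Pi$ exceeds every power of $1/h$, whereas
\begin{equation}\label{eq:late}
 \|p\|_1+\|z\|_1\le Ch^{-K_1}\qquad\text{on }[\tau,T].
\end{equation}

\emph{Step 4: the gradient.}
At present $\partial_kJ_h(u)=\sigma u_k+\cL(\xi^k)=O(1)$. Let $\beta$ be a smooth function of time which vanishes for $t\le\tau$, equals one for $t\ge\tau+h^2$, and satisfies $|\beta|+h^2|\dot\beta|+h^4|\ddot\beta|\le C$. Then
\[ |L(\beta z)|_\infty=|\ddot\beta z+2\dot\beta\dot z|_\infty\le Ch^{K_1-4-d/2}. \]
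By \eqref{eq:adjointlarge},
\[ c_k:=\frac{(g_h)_k-\sigma u_k-\cL(\xi^k)}{\cL(z)}=O(h^{-3K-d/2}). \]
Hence $|c_kL(\beta z)|_\infty\le Ch^K$ by the choice of $K_1$. Using \eqref{eq:bump} with $n_i=0$, we add $c_kL(\beta z)$ to the values $\chi_k(x)$. The derivative of $x$ with respect to $u_k$ becomes
\[ \tilde\xi^k:=\xi^k+c_k\beta z, \]
and so $\nabla J_h(u)=g_h$. Note that $\tilde\xi^k=\xi^k$ on $[0,\tau]$.

\emph{Step 5: the Hessian.}
The second derivative $x^{kl}$ of $x$ with respect to $u_k$ and $u_l$ solves $Lx^{kl}=Y_{kl}(\tilde\xi)$ with zero initial values. The entry $\partial_k\partial_lJ_h(u)$ is the sum of $\cL(x^{kl})$, of the entry of $\sigma\,\mathrm{Id}$, and of a bounded bilinear form in the terminal values of $\tilde\xi^k$, $\tilde\xi^l$ and their time derivatives. By \eqref{eq:hierarchy} and \eqref{eq:duality},
\[ \cL(x^{kl})=\cL(\xi^{kl})-\int_0^T\ip{p,r^{kl}}\,dt+\int_\tau^T\ip{p,Y_{kl}(\tilde\xi)-Y_{kl}(\xi)}\,dt . \]
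The first term is bounded and the second is $O(h^\nu\Pi)$. The third is bounded by a power of $1/h$, due to \eqref{eq:crude} and \eqref{eq:late}. Consequently, for some $K_2$ independent of $h$,
\begin{equation}\label{eq:oldHessian}
 |\nabla^2J_h(u)|\le Ch^{-K_2}+Ch^\nu\Pi .
\end{equation}
Finally, we add to $F$ the force \eqref{eq:bump} with
\[ \alpha_i=0,\qquad n_i:=h^{K+d/2}\,p_i/\Pi=O(h^K). \]
This changes neither $x$, $\tilde\xi^k$, $p$ nor the gradient. It adds $\nabla^2Z[\tilde\xi^k,\tilde\xi^l]$ to $Y_{kl}(\tilde\xi)$. By \eqref{eq:cubic} and \eqref{eq:duality}, the number $w\cdot\nabla^2J_h(u)w$ increases by at least
\begin{equation}\label{eq:gain}
 \frac{h^{K+d/2}}\Pi\int_0^T\sum_im_i|p_i|^2\Big|\sum_kw_k\tilde\xi_i^k\Big|^2dt .
\end{equation}
Since $\|\ddot p\|\le Ch^{-2}\|p\|$, interpolation gives $\max\|\dot p\|\le Ch^{-1}\max\|p\|$, and hence $\max\|p\|\ge ch\Pi$. So there are a particle $i$ and a time at which $|p_i|\ge ch\Pi$. We have $|\dot p_i|\le Ch^{-d/2}\Pi$ and $K\ge d$. Therefore $|p_i|\ge ch\Pi/2$ on an interval $I$ of length $\ell$. By \eqref{eq:late} this interval lies in $[0,\tau]$, where $\tilde\xi^k=\xi^k$. We keep only this particle and this interval in \eqref{eq:gain} and use \eqref{eq:independent}. The increase is then at least
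\[ c\,h^{K+d/2}\,h^d\,h^2\,h^{7K+5}\,\Pi\,|w|^2=c\,h^{8K+7+3d/2}\,\Pi\,|w|^2 . \]
As $\nu>8K+7+3d/2$ and $\Pi$ exceeds every power of $1/h$, this dominates \eqref{eq:oldHessian}. Hence $\nabla^2J_h(u)\ge\mathrm{Id}$ for small $h$.
\end{proof}

The data in theorem \ref{thm:construction} depend on $h$. Baire's theorem yields data which do not.

\begin{Theorem}\label{thm:generic}
Let assumption \ref{asp:kernel} hold and let \eqref{eq:overlap} be violated. Then for all data in a dense $G_\delta$-subset of $\cD$ the following holds.
\begin{enumerate}
\item For every $u\in U_{ad}$ there exist a subsequence $h_n\to0$ and strict local minimisers $u_{h_n}$ of $(\mathcal P_{h_n})$, with vanishing gradient and positive definite Hessian, such that $u_{h_n}\to u$.
\item For every open ball $B\subset U_{ad}$ and every $K$ we have $\limsup_{h\to0}h^K\sup_B|\nabla J_h|=\infty$.
\end{enumerate}
If $P(\rho)=\rho^2/2$, then at the same time $J_h\to J$ uniformly on $U_{ad}$.
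\end{Theorem}
\begin{proof}
Let $n\in\mathbb N$, and let $B\subset U_{ad}$ be an open ball with rational centre and radius. Let $\cD_{B,n}$ be the set of data in $\cD$ for which some $J_h$ with $h<1/n$ has a critical point in $B$ with positive definite Hessian. Let $\cD'_{B,n}$ be the set of data in $\cD$ for which $\sup_B|\nabla J_h|>h^{-n}$ for some $h<1/n$.

For fixed $h$, the functional $J_h$ and its first two derivatives depend continuously on the control and on the data. Hence $\cD'_{B,n}$ is open, and so is $\cD_{B,n}$ by the implicit function theorem.

Both sets are dense in $\cD$. Indeed, by mollification in time, every non-empty open subset of $\cD$ contains data which are Lipschitz continuous in time. It also contains all data close to these in $C([0,T];C^j)$, for some $j$. Along a subsequence we have $\lambda/\log(1/h)\to\infty$. We apply theorem \ref{thm:construction} at the centre of $B$ with $K>\max(j,n,d)$, and with $g_h=0$ or $|g_h|=h^{-K}$, respectively.

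As an open subset of a Fr\'echet space, $\cD$ is a Baire space. The intersection of all the sets $\cD_{B,n}$ and $\cD'_{B,n}$ is therefore a dense $G_\delta$-set. Its elements satisfy (1) and (2), because $U_{ad}$ is the closure of its interior. The last statement is lemma \ref{lem:values}.
\end{proof}

Combining the results of the last two sections, we obtain the announced characterisation.

\begin{Theorem}\label{thm:equivalence}
Let $d\ge2$, $T>0$, $\sigma>0$ and a smooth pressure law with $P>0$, $P'>0$ be fixed, and let assumption \ref{asp:kernel} hold. Then the following statements are equivalent.
\begin{enumerate}
\item The overlap condition \eqref{eq:overlap} holds.
\item For all smooth initial values with $\rho_0>0$ and all problems satisfying assumption \ref{asp:data}, $J_h'\to J'$ uniformly on $U_{ad}$.
\item For all such problems, every limit in $U$ of local minimisers of \minDiscr\ along a subsequence is stationary for \minCont.
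\end{enumerate}
\end{Theorem}
\begin{proof}
By theorem \ref{thm:C2}, (1) implies (2). Passing to the limit in the variational inequality shows that (2) implies (3). Suppose that (1) fails. We take $\rho_0=1$, $y_0=0$, $q=1$ and $U_{ad}=[-1,1]$. The zero data belong to $\cD$ and give $J'(1/2)=\sigma/2$. By lemma \ref{lem:euler}, $J'(1/2)\ne0$ for all data in a neighbourhood of zero. This neighbourhood contains data as in theorem \ref{thm:generic}. For these, the non-stationary control $1/2$ is a limit of discrete local minimisers, so (3) fails.
\end{proof}

\section{Conclusion}

We determined when classical SPH can replace the barotropic Euler equations in a gradient based optimisation, for smooth periodic flows, a cubic initial lattice, kernels of Mat\'ern type and $h\le\eps^{1+\gamma}$. The linearised particle system grows at a rate of order $\lambda=h^{-1}(h/\eps)^{s/2}$ when this number is large. As long as $\lambda=O(\log(1/h))$, the amplification is polynomial and is absorbed by the smoothness of the data. Gradients, Hessians and non-degenerate optimal controls then converge with rate $\eps^2$. Beyond this threshold, for finitely many actuators and generic targets and curl-free forces, discrete local minimisers accumulate at every admissible control.

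The negative result is a statement in the sense of Baire category, and it makes no claim about a particular datum, such as an analytic one. Gaussian, spline and Wendland kernels do not satisfy assumption \ref{asp:kernel} and are not covered. Neither are viscosity, boundaries and the discretisation in time.

\end{document}
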